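# Concentration of sampled functionals of Stratonovich type: the cost of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bebon, Godec and Rohde proved that Stratonovich currents of a reversible diffusion with additive noise are sub-Gaussian, with a variance proxy that depends neither on the potential nor on the dimension $d$. From a time series, a current is computed as a mid-point sum. We determine how much of the bound survives this step. Let $\kappa$ be the factor by which the proxy must be enlarged to cover the mid-point sums of all stationary reversible diffusions. At every sampling interval $\Delta$ we have $\kappa=1$ for $d=1$, $\kappa>1$ for $d=2$, and $d-1\le\kappa\le d$ for $d\ge3$. For observables bounded by $\sqrt q$ with Lipschitz constant at most $\ell$, and $d\ge4$, we show that $\sqrt\kappa-1$ is of exact order $\min\{\sqrt d,\ d\ell\sqrt{\Delta/q}\}$. A guarantee that is uniform over potentials therefore requires $\Delta$ of order $d^{-2}$, although the observable is resolved along each step as soon as $\Delta\ll d^{-1}$. The lower bounds come from smooth potentials with fine structure, and they hold for the variance at every trajectory length.

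## 1. Introduction

### 1.1 Motivation: Currents are computed from samples

Generalized currents $J_t=\int_0^tU(X_s)\circ dX_s$ are used to decide whether a system is driven, often without any model of its dynamics. Consider a reversible diffusion with constant diffusion matrix $D$ and invariant measure $\mu$. Bebon, Godec and Rohde [1, Corollary 4.3] proved that

$$
\mathbb P^\nu\big(J_t/t\ge a\big)\le N_\nu\exp\Big(-\frac{ta^2}{4q}\Big),\qquad N_\nu=\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)},\tag{1.1}
$$

whenever $U\cdot DU\le q$. The exponent involves no potential, no spectral gap and no dimension. On this basis, [2] proposes a model-free test for broken detailed balance.

An experiment records the path only at times $i\Delta$. Following [1, Remark 2.3], one then replaces $J_t$, for $t=n\Delta$, by

$$
S_n=\sum_{i=0}^{n-1}\theta_i,\qquad
\theta_i=U\Big(\frac{X_{i\Delta}+X_{(i+1)\Delta}}2\Big)\cdot\big(X_{(i+1)\Delta}-X_{i\Delta}\big).\tag{1.2}
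$$

For a fixed diffusion, this sum converges to $J_t$ as $\Delta\to0$. A model-free guarantee needs more, because the rate of convergence could depend on the unknown potential. We ask whether (1.1) can be strengthened to hold for $S_n$, and if not, how fine the sampling must be.

### 1.2 Preview of proof strategy and main results

Suppose that $\|D^{1/2}\,\nabla U\,D^{1/2}\|_{\rm op}\le\ell$, and put

$$
h\equiv\ell\sqrt{\Delta/q}.
$$

A step has length of order at most $\sqrt{d\Delta}$ in the units set by $D$. So $h\sqrt d$ bounds the typical relative change of $U$ along a step.

Let $\kappa(d,h)$ be the smallest $\kappa$ such that

$$
\mathbb P^\mu\big(S_n/t\ge a\big)\le\exp\Big(-\frac{ta^2}{4\kappa q}\Big)\qquad\text{for all }n\ge1,\ a>0,\tag{1.3}
$$

for all reversible diffusions on $\mathbb R^d$ and observables that satisfy Assumption 2.1 with this $h$. We write $\kappa(d)$ when no bound on $\ell$ is imposed. By scaling, $\kappa(d)$ does not depend on $\Delta$.

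#### A mid-point can reveal its step

For a reversible Ornstein–Uhlenbeck process, the mid-point of a step is independent of the increment. Thus $U$ picks up one component of the increment. In our first construction, the fine digits of one coordinate record the approximate position of the process. The mid-point contains the sum of two such records, and the sum determines both. The observable can then point along the increment and collect its whole length. Keeping the record costs the mobility of one coordinate, which leaves $d-1$.

#### Chords can sweep area that the path does not

In the second construction, one angular variable modulates the mobilities of about $d/2$ pairs of coordinates. Given the angle, the pairs stay in equilibrium and their paths sweep no area on average. Their chords do, because the relaxation matrices at different times do not commute. The sign of this area is common to all pairs. The errors therefore add up to order $hd$, where independent errors would give $h\sqrt d$.

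#### Upper bounds from the numerical radius

We bound the quadratic form of a tilted transition operator using the forward and backward noise of one step. Berger's power inequality then takes the role that the Lumer–Phillips theorem has in [1].

#### Summary of main results

All results concern reversible diffusions under Assumption 2.1.

- **General observables** (Theorems 3.1 and 5.1). We have
$$
\kappa(1)=1,\qquad \tfrac{31}{27}\le\kappa(2)\le2,\qquad d-1\le\kappa(d)\le d\quad(d\ge3).
$$
So (1.1) extends to sampled stationary data if and only if $d=1$. We also determine the worst-case moment generating function up to one degree of freedom.

- **Smooth observables** (Theorems 3.2 and 5.2). There is a universal $c>0$ such that, for $d\ge4$ and $h>0$,
$$
1+c\min\{hd,\sqrt d\}\ \le\ \sqrt{\kappa(d,h)}\ \le\ \min\{1+16hd,\ \sqrt d\}.
$$
For example, if $h=d^{-3/4}$, then $U$ is nearly constant along each step, yet the variance can exceed the continuous-time bound by a factor of order $\sqrt d$.

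- **Testing** (Corollary 6.1). Apply the test suggested by (1.1) to $S_n$. It keeps its level in the limit $hd\to0$. Its worst-case false-alarm probability tends to one if $d\to\infty$ and $hd\to\infty$.

The examples satisfy the hypotheses of [1], so their continuously observed currents obey (1.1). Their potentials depend on $\Delta$ and oscillate on scales much shorter than a step. Some roughness is needed: for convex potentials, $h\sqrt d\ll1$ already controls the asymptotic variance (Proposition 3.1).

**Relation to previous work.** The bounds of [1, 2] build on [3, 4] and concern continuous observation. The forward–backward decomposition is due to Lyons and Zheng [5], and related discrete-time bounds appear in [6, 7]. Convergence of Riemann sums and polygonal approximations for reversible processes is studied in [8, 9]. The effect of homogenization on stochastic integrals and areas is studied in [10, 11]. Finite time resolution in tests of irreversibility is considered in [12] for linear systems and in [13] for Markov chains. We know of no earlier lower bound, or sharp upper bound, for the dimension dependence of (1.2) uniformly over potentials.

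We use two known tools, Berger's inequality [14] and periodic homogenization [15]. That a changing mobility alone drives no current is the idea of the no-pumping theorem [16].

**Organization of the manuscript.** Section 2 fixes the setting, and Section 3 proves the upper bounds. Section 4 provides the homogenization lemma used for the two constructions in Section 5. Section 6 treats testing, and Section 7 lists open questions.

## 2. Setup: dynamics and sampled functionals

### 2.1 Underlying Markov dynamics

**Assumption 2.1** (Admissible systems). The process solves $dX_t=-D\nabla V(X_t)\,dt+\sqrt{2D}\,dW_t$, where $D$ is constant and positive definite. The potential $V$ is smooth with bounded Hessian, and $\mu\propto e^{-V}$ is a probability measure with a positive spectral gap. The field $U\in C_b^1(\mathbb R^d;\mathbb R^d)$ satisfies $U\cdot DU\le q$ and $\|D^{1/2}\nabla U D^{1/2}\|_{\rm op}\le\ell$.

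Replace $X_t$ by $(\Delta D)^{-1/2}X_{\Delta t}$, and $U(x)$ by $q^{-1/2}D^{1/2}U((\Delta D)^{1/2}x)$. This divides $S_n$ by $\sqrt{q\Delta}$. **From now on we therefore take**

$$
D=I,\qquad \Delta=1,\qquad |U|\le1,\qquad \operatorname{Lip}(U)\le h.
$$

In these units (1.1) corresponds to a variance of $2$ per step. Expectations are stationary unless marked otherwise. We write $\delta_i=X_{i+1}-X_i$ and $\mathbb T=\mathbb R/\mathbb Z$, and $\chi_d$ is the length of a standard Gaussian vector in $\mathbb R^d$.

**Lemma 2.1** (Forward and backward noise). *We have $\delta_0=\frac12(M+M')$, where $M$ and $M'$ have law $N(0,2I)$, $M$ is independent of $X_0$, and $M'$ is independent of $X_1$. In particular, $\mathbb E\theta_0^4\le4\,\mathbb E\chi_d^4$.*

*Proof.* Put $M=\delta_0+\int_0^1\nabla V(X_s)\,ds=\sqrt2\,W_1$ and $M'=\delta_0-\int_0^1\nabla V(X_s)\,ds$. Time reversal preserves the law of the path and maps $(X_0,M)$ to $(X_1,-M')$. The moment bound follows from $|\theta_0|\le\frac12(|M|+|M'|)$. ∎

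### 2.2 Asymptotic variance

**Lemma 2.2** (From variances to tails). *The limit $\sigma^2\equiv\lim_n n^{-1}\operatorname{Var}S_n$ exists, and the following hold.*

1. *For all $n$, $n\sigma^2\le\operatorname{Var}S_n\le n\,\mathbb E\theta_0^2$. Moreover, $\sigma^2\le\mathbb E\operatorname{Var}(\theta_0\mid X_0)$.*
2. *$S_n/\sqrt n\Rightarrow N(0,\sigma^2)$. Hence (1.3), even with an arbitrary constant prefactor, implies $\kappa\ge\sigma^2/2$.*
3. *Consider a sequence of systems on $\mathbb R^d$ whose gaps are bounded below. If $(\theta_i)$ converges in finite-dimensional distributions to $(\bar\theta_i)$, then $\sigma^2\to\lim_n n^{-1}\mathbb E\big(\sum_{i<n}\bar\theta_i\big)^2$.*

*Proof.* Let $P$ be the one-step transition operator and $\lambda$ the gap. The operator $P$ is self-adjoint and nonnegative on $L^2(\mu)$. Put $g(X_0)=\mathbb E[\theta_0\mid X_0]$. Since $\theta_0$ is odd under time reversal, $g$ has mean zero and $\mathbb E[\theta_0\mid X_1]=-g(X_1)$. So for $j\ge1$,

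$$
c_j\equiv\mathbb E\theta_0\theta_j=-\langle g,P^{j-1}g\rangle_\mu\in\big[-e^{-\lambda(j-1)}\mathbb E\theta_0^2,\ 0\big].\tag{2.1}
$$

Thus $n^{-1}\operatorname{Var}S_n=\mathbb E\theta_0^2+2\sum_{j=1}^{n-1}(1-j/n)c_j$ decreases to $\sigma^2=\mathbb E\theta_0^2+2\sum_{j\ge1}c_j$. This is at most $\mathbb E\theta_0^2-\|g\|_{L^2(\mu)}^2$, which proves part 1.

With $f=(1-P)^{-1}g$, the variables $\theta_i+f(X_{i+1})-f(X_i)$ are stationary, ergodic, square-integrable martingale differences. This gives the central limit theorem. Take $a=x/\sqrt n$ in (1.3), and let first $n$ and then $x$ tend to infinity. This proves part 2.

In part 3, the uniform fourth moments give convergence of $\mathbb E\theta_0^2$ and of each $c_j$. By (2.1), the series converges by domination. ∎

## 3. Tilted transition operators and upper bounds

### 3.1 A bound on the moment generating function

For a bounded operator $T$ on a complex Hilbert space, let $w(T)=\sup_{\|f\|=1}|\langle Tf,f\rangle|$. We use Berger's inequality $w(T^n)\le w(T)^n$ [14] and the standard bound $\|T\|\le2w(T)$.

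**Lemma 3.1** (One-step criterion). *Fix $k>0$. Let $H,H'\ge0$ be functions with $\mathbb EH(x,M)\le b$ and $\mathbb EH'(x,M)\le b$ for all $x$. Suppose that one of $e^{k\theta_0}$ and $\cosh(k\theta_0)$ is almost surely at most $\sqrt{H(X_0,M)H'(X_1,M')}$. Then*

$$
\mathbb E^\mu e^{kS_n}\le b^n,\qquad \mathbb E^\nu e^{kS_n}\le2N_\nu b^n.
$$

*Proof.* Define $Tf(x)=\mathbb E^x[e^{k\theta_0}f(X_1)]$. By Cauchy–Schwarz and Lemma 2.1,

$$
\mathbb E\Big[|g(X_0)f(X_1)|\sqrt{H(X_0,M)H'(X_1,M')}\Big]\le b\,\|g\|_{L^2(\mu)}\|f\|_{L^2(\mu)}.
$$

Since $e^{k\theta_0}\le2\cosh(k\theta_0)$, the operator $T$ is bounded on $L^2(\mu)$ in both cases. By reversibility,

$$
|\langle Tf,f\rangle_\mu|\le\mathbb E\big[|f(X_0)f(X_1)|e^{k\theta_0}\big]=\mathbb E\big[|f(X_0)f(X_1)|\cosh(k\theta_0)\big].
$$

Hence $w(T)\le b$. Now apply the two operator inequalities to $\mathbb E^\nu e^{kS_n}=\langle T^n\mathbf 1,d\nu/d\mu\rangle_\mu$. ∎

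### 3.2 General observables

Put $\mathcal M_d(k)\equiv\mathbb E\cosh(\sqrt2\,k\chi_d)$.

**Theorem 3.1** (Upper bound for general observables). *For every admissible system and all $k$ and $n$,*

$$
\mathbb E^\mu e^{kS_n}\le\mathcal M_d(k)^n\le e^{ndk^2}.
$$

*Hence $\kappa(d)\le d$. For an initial law $\nu$, the same bounds hold with the prefactor $2N_\nu$.*

*Proof.* Replacing $U$ by $-U$, we may take $k>0$. We have $|\theta_0|\le\frac12(|M|+|M'|)$, and $\cosh$ is log-convex. So Lemma 3.1 applies with $H=H'=\cosh(k|M|)$. The second inequality follows term by term from

$$
\mathbb E\chi_d^{2j}=d(d+2)\cdots(d+2j-2)\le d^j(2j-1)!!.
$$

Chernoff's inequality gives (1.3) with $\kappa=d$. ∎

### 3.3 Smooth observables

**Theorem 3.2** (Upper bound for smooth observables). *If $\operatorname{Lip}(U)\le h$, then for all $k$ and $n$,*

$$
\mathbb E^\mu e^{kS_n}\le\exp\big(nk^2(1+16hd)^2\big).
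$$

*Hence $\sqrt{\kappa(d,h)}\le1+16hd$. For an initial law $\nu$, the prefactor is again $2N_\nu$.*

*Proof.* Take $k>0$, and put $k_0=1/(16(1+hd))$ and $v=U(\frac12(X_0+X_1))$. We apply Lemma 3.1 in three ranges of $k$.

*Small tilts, $k\le k_0$.* Both $|v-U(X_0)|$ and $|v-U(X_1)|$ are at most $\frac h4(|M|+|M'|)$. Since $\theta_0=\frac12v\cdot(M+M')$,

$$
|\theta_0|\le\tfrac12\big(|U(X_0)\cdot M|+\tfrac h2|M|^2\big)+\tfrac12\big(|U(X_1)\cdot M'|+\tfrac h2|M'|^2\big).
$$

So we may take $H=H'=\cosh(k(A+B))$, where $A=|U(x)\cdot M|$ and $B=\frac h2|M|^2$. By the mean value theorem,

$$
\cosh(k(A+B))\le\cosh(kA)+k^2B(A+B)e^{k(A+B)}.
$$

We have $\mathbb E\cosh(kA)\le e^{k^2}$, $\|A\|_4\le2$ and $\|B\|_4\le4hd$. Also $\mathbb Ee^{4kA}\le2e^{1/16}$ and $\mathbb Ee^{4kB}=(1-8kh)^{-d/2}\le\sqrt2$, so $\|e^{k(A+B)}\|_2\le2$. Hölder's inequality gives

$$
b\le e^{k^2}+k^2(16hd+32h^2d^2)\le e^{k^2(1+16hd)^2}.
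$$

*Intermediate tilts, $k_0\le k\le1/(2h)$.* By the contraction principle, the equations

$$
u=U(X_0+ku),\qquad u'=U(X_1-ku')
$$

define $u$ as a continuous function of $X_0$, and $u'$ as one of $X_1$. Put $r=M-2kv$ and $r'=M'-2kv$. The mid-point equals both $X_0+kv+\frac14(r+r')$ and $X_1-kv-\frac14(r+r')$. The Lipschitz bound therefore yields

$$
\max\{|v-u|,|v-u'|\}\le\frac{h\,|r+r'|}{4(1-kh)}.
$$

By the triangle inequality in $\mathbb R^{2d}$,

$$
|(M-2ku,\ M'-2ku')|\le\Big(1+\frac{kh}{1-kh}\Big)|(r,r')|=\frac{|(r,r')|}{1-kh}.
$$

Completing the square gives

$$
k\theta_0=k^2|v|^2+\tfrac18\big(|M|^2+|M'|^2\big)-\tfrac18|(r,r')|^2.
$$

Hence $e^{k\theta_0}\le\sqrt{HH'}$ with

$$
H=\exp\Big(k^2+\tfrac14|M|^2-\tfrac14(1-kh)^2|M-2ku|^2\Big),
$$

and $H'$ defined in the same way from $M'$ and $u'$. A Gaussian integral gives $b=e^{k^2}(1-kh)^{-d}\le e^{k^2+2khd}$. As $k\ge k_0$, we have $2khd\le32k^2hd(1+hd)$, which suffices.

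*Large tilts, $k\ge1/(2h)$.* Take $b=\mathcal M_d(k)$ as in Theorem 3.1. Gaussian concentration gives $b\le\mathbb Ee^{k|M|}\le e^{k^2+k\sqrt{2d}}$, and $k\sqrt{2d}\le3hdk^2$. This completes the proof. ∎

For comparison, we record what happens without rough potentials.

**Proposition 3.1** (Convex potentials). *If $V$ is convex, then $\sigma^2\le2\big(1+h\sqrt{d/2}\big)^2$. If $V$ is quadratic, then $\operatorname{Var}S_n\le2n$ for all $n$ and all admissible $U$.*

*Proof.* For convex $V$, the local Poincaré inequality [17, Section 4.7] states that $\operatorname{Var}(f(X_1)\mid X_0)\le2\,\mathbb E[|\nabla f(X_1)|^2\mid X_0]$. The gradient of $\theta_0$ in $X_1$ has norm at most $1+\frac h2|\delta_0|$, and $\mathbb E|\delta_0|^2\le2d$. Now use Lemma 2.2(1).

For quadratic $V$, the vectors $X_0+X_1$ and $\delta_0$ are jointly Gaussian. They are uncorrelated by reversibility, hence independent. Lemma 2.1 gives $\operatorname{Cov}\delta_0\le2I$, so $\mathbb E\theta_0^2\le2$. ∎

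## 4. Prescribing mobilities by fine structure

Both constructions use the following form of locally periodic homogenization. We include the proof, by the classical method of oscillating test functions [15], because we need the fast variables in the limit.

Let $\varpi$ be a nondegenerate Gaussian density on $\mathbb R^d$. For $j\le d$, let $\rho_j:\mathbb R^d\times\mathbb T\to(0,\infty)$ be smooth, bounded away from zero, and bounded together with all derivatives. Assume that $\int_{\mathbb T}\rho_j(x,\xi)\,d\xi=1$, and put

$$
\rho(x,\xi)=\prod_j\rho_j(x,\xi_j),\qquad
\bar D_j(x)=\Big(\int_{\mathbb T}\frac{d\xi}{\rho_j(x,\xi)}\Big)^{-1}.
$$

Let $X^\varepsilon$ be the stationary diffusion with $D=I$ and potential $-\log[\varpi(x)\rho(x,x/\varepsilon)]$. Let $\bar X$ be the stationary diffusion with generator $\bar{\mathcal L}=\varpi^{-1}\sum_j\partial_j(\varpi\bar D_j\partial_j\,\cdot\,)$.

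**Lemma 4.1** (Two-scale limit of the sampled chain). *The diffusions $X^\varepsilon$ are admissible, with gaps bounded below uniformly in $\varepsilon$. As $\varepsilon\to0$,*

$$
\big(X^\varepsilon_i,\ X_i^\varepsilon/\varepsilon\bmod1\big)_{i\ge0}\Rightarrow(\bar X_i,\xi_i)_{i\ge0}
$$

*in finite-dimensional distributions. Given $\bar X$, the $\xi_i$ are independent with densities $\rho(\bar X_i,\cdot)$.*

*Proof.* For fixed $\varepsilon$, the Hessian of the potential is bounded. The invariant density is $r_\varepsilon\varpi$, where $r_\varepsilon=\rho(x,x/\varepsilon)/Z_\varepsilon$ is bounded above and below uniformly in $\varepsilon$. So variances and Dirichlet forms are uniformly comparable to those of $\varpi$. This bounds the gap from below.

For bounded continuous $F$ on $\mathbb R^d\times\mathbb T^d$, the Riemann–Lebesgue lemma shows that $F(x,x/\varepsilon)$ tends to $\int F(x,\xi)\,d\xi$ weak-$*$ in $L^\infty$. In particular, $Z_\varepsilon\to1$. Write $g_\varepsilon\rightsquigarrow g$ if $r_\varepsilon g_\varepsilon\to g$ weakly in $L^2(\varpi)$. If $g_\varepsilon\to g$ strongly, then

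$$
F(x,x/\varepsilon)\,g_\varepsilon\rightsquigarrow\bar Fg,\qquad \bar F(x)=\int F(x,\xi)\rho(x,\xi)\,d\xi.\tag{4.1}
$$

Now suppose $g_\varepsilon\rightsquigarrow g$, and put $u_\varepsilon=(1-\mathcal L_\varepsilon)^{-1}g_\varepsilon$, where $\mathcal L_\varepsilon$ generates $X^\varepsilon$. These functions are bounded in $H^1(\varpi)$, which embeds compactly in $L^2(\varpi)$. Let $u\in H^1(\varpi)$ be a subsequential strong limit. For $\phi\in C_c^\infty$, define

$$
\phi_\varepsilon=\phi+\varepsilon\sum_j\partial_j\phi(x)\int_0^{x_j/\varepsilon}\Big(\frac{\bar D_j(x)}{\rho_j(x,\xi)}-1\Big)d\xi.
$$

The integral is periodic in its upper limit. Hence $\phi_\varepsilon\to\phi$ uniformly, and

$$
Z_\varepsilon r_\varepsilon\varpi\,\partial_j\phi_\varepsilon=\Psi_j(x,x/\varepsilon)+O(\varepsilon),\qquad
\Psi_j(x,\xi)=\varpi\bar D_j\,\partial_j\phi\prod_{i\ne j}\rho_i(x,\xi_i).
$$

The function $\Psi_j$ does not depend on $\xi_j$. Integration by parts in $x_j$ therefore produces no factor $1/\varepsilon$, and

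$$
\int\nabla u_\varepsilon\cdot\nabla\phi_\varepsilon\,r_\varepsilon\varpi
=-\frac1{Z_\varepsilon}\sum_j\int u_\varepsilon\,(\partial_{x_j}\Psi_j)(x,x/\varepsilon)+O(\varepsilon)
\ \longrightarrow\ -\int u\,(\bar{\mathcal L}\phi)\,\varpi.
$$

Testing the equation for $u_\varepsilon$ against $\phi_\varepsilon$ thus identifies $u=(1-\bar{\mathcal L})^{-1}g$.

By iteration, $(1-\mathcal L_\varepsilon)^{-m}g_\varepsilon\to(1-\bar{\mathcal L})^{-m}g$ strongly for every $m\ge1$. On $[0,1]$, the function $s\mapsto e^{1-1/s}$ is a uniform limit of polynomials without constant term. The spectral theorem then gives $e^{\mathcal L_\varepsilon}g_\varepsilon\to e^{\bar{\mathcal L}}g$ strongly. Alternating this with (4.1) and using the Markov property, we obtain

$$
\mathbb E\prod_{i\le n}F_i(X_i^\varepsilon,X_i^\varepsilon/\varepsilon)\to\mathbb E\prod_{i\le n}\bar F_i(\bar X_i)
$$

for all bounded continuous $F_i$. This is the claim. ∎

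## 5. Lower bounds

Convergence in finite-dimensional distributions is metrizable. Below, we use this to replace iterated limits by a single sequence.

### 5.1 General observables

The first lemma removes the negative correlations (2.1). Let $(\varsigma_i)$ be independent fair signs, independent of everything else.

**Lemma 5.1** (Random signs). *For every admissible system there are fields $U_N\in C_b^1$ with $|U_N|\le1$, for the same diffusion, whose summands converge in finite-dimensional distributions to $(\varsigma_i|\theta_i|)$. Their asymptotic variances tend to $\mathbb E\theta_0^2$.*

*Proof.* Let $s:\mathbb T\to[-1,1]$ be smooth, and equal to $+1$ and to $-1$ on two arcs of length $(1-\tau)/2$. Consider the field $s(Nx_1)U(x)$.

The vector $(X_0,\dots,X_n)$ has a density. The first coordinates $m_0,\dots,m_{n-1}$ of its mid-points are linearly independent linear forms in it. By the Riemann–Lebesgue lemma, $(Nm_i\bmod1)_{i<n}$ becomes uniform on $\mathbb T^n$ and independent of $(X_0,\dots,X_n)$ as $N\to\infty$. Now let $\tau\to0$. The last claim follows from Lemma 2.2(3). ∎

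**Lemma 5.2** (Steps read from mid-points). *Let $d\ge2$ and $0<p<1$. Let $\Gamma_i\sim N\big(0,2\operatorname{diag}(1,\dots,1,1-p)\big)$ and $\iota_i\sim\mathrm{Bernoulli}(p)$ all be independent. There is a sequence of admissible systems along which $(|\theta_i|)$ converges in finite-dimensional distributions to*

$$
\Theta_i=\begin{cases}|\Gamma_i|,&\iota_i=\iota_{i+1}=1,\\ |e_1\cdot\Gamma_i|,&\text{otherwise.}\end{cases}
$$

*Proof.* Let $\varpi$ be the density of $N(0,R^2I)$. Choose disjoint closed cubes $C_1,\dots,C_K$ with diameters at most $1/R$ and total $\varpi$-measure at least $1-1/R$. Let $c_r$ be the centre of $C_r$. Take $f\in C_c^\infty$ with $f=3^{-r}$ on $C_r$.

The sums $l_{rs}=3^{-r}+3^{-s}$, for $r\le s$, are distinct points of $\mathbb T$. Choose $\eta\le1/(RK^2)$ so small that the closed arcs of radius $3\eta$ around them are disjoint.

*The potential.* Let $\psi$ be a smooth probability density on $\mathbb T$ supported in $[-\eta,\eta]$. In Lemma 4.1, take $\rho_j=1$ for $j<d$ and

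$$
\rho_d(x,\xi)=1-p+p\,\psi(\xi-f(x)).
$$

Then $\bar D_j=1$ for $j<d$, and $\bar D_d$ is a constant between $1-p$ and $(1-p)/(1-2\eta)$. So $\bar X$ is an Ornstein–Uhlenbeck process. Its increments $\bar\delta_i$ converge to $(\Gamma_i)$ as $R\to\infty$.

*The observable.* Put $e_{rs}=(c_s-c_r)/|c_s-c_r|$ for $r<s$, and $e_{rr}=e_1$. Choose a smooth map $G$ from $\mathbb T$ to the closed unit ball with two properties. It equals $e_{rs}$ within distance $2\eta$ of $l_{rs}$, and it equals $e_1$ outside the arcs of radius $3\eta$. Set $U(x)=G(2x_d/\varepsilon)$. By Lemma 4.1, as $\varepsilon\to0$,

$$
(\theta_i)\Rightarrow\big(G(\xi_{i,d}+\xi_{i+1,d})\cdot\bar\delta_i\big).
$$

*The limit.* We can realize $\xi_{i,d}$ as follows, with $(\iota_i)$ independent of $\bar X$. If $\iota_i=1$, it is $f(\bar X_i)$ plus an independent error with density $\psi$. If $\iota_i=0$, it is independent and uniform.

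Suppose $\iota_i=\iota_{i+1}=1$ and the two end points lie in $C_r$ and $C_s$, in either order, with $r\le s$. Then $G$ takes the value $e_{rs}$. Since $\bar\delta_i$ is within $1/R$ of $\pm(c_s-c_r)$,

$$
|\bar\delta_i|-2/R\le|e_{rs}\cdot\bar\delta_i|\le|\bar\delta_i|.
$$

The probability that an end point misses all cubes is at most $2/R$.

If instead $\iota_i\iota_{i+1}=0$, the argument of $G$ is uniform. Then $G=e_1$ except with probability at most $6\eta K^2\le6/R$. Letting $R\to\infty$ completes the proof. ∎

**Theorem 5.1** (Lower bound for general observables). *Put $\kappa_1^-=1$, $\kappa_2^-=31/27$, and $\kappa_d^-=d-1$ for $d\ge3$. For every $\kappa'<\kappa_d^-$ there is an admissible system on $\mathbb R^d$ with*

$$
\operatorname{Var}S_n\ge2\kappa'n\qquad\text{for all }n\ge1.
$$

*Hence $\kappa_d^-\le\kappa(d)\le d$. Moreover, for $d\ge2$ and all $k$ and $n$,*

$$
\mathcal M_{d-1}(k)^n\le\sup\mathbb E^\mu e^{kS_n}\le\mathcal M_d(k)^n,
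$$

*where the supremum is over admissible systems on $\mathbb R^d$.*

*Proof.* Let $d\ge2$. Along the systems of Lemma 5.2, the uniform fourth moments give

$$
\tfrac12\mathbb E\theta_0^2\to\tfrac12\mathbb E\Theta_0^2=1+p^2(d-1-p).
$$

For $d=2$ and $p=2/3$, this equals $31/27$. For $d\ge3$, it tends to $d-1$ as $p\to1$. For $d=1$, take $U=1$ and $V=x^2/(2R^2)$, so that $\frac12\mathbb E\theta_0^2\to1$ as $R\to\infty$.

Lemma 5.1 turns these values into asymptotic variances. Lemma 2.2 then gives the variance bound and the lower bound on $\kappa(d)$.

Finally, combine Lemmas 5.1 and 5.2 and let $p\to1$. The summands converge to independent copies of $\sqrt2\,\varsigma_0\chi_{d-1}$. Fatou's lemma gives the lower bound on the moment generating function. The upper bounds are Theorem 3.1. ∎

### 5.2 Smooth observables

Let $d\ge4$ and $N=\lfloor d/2\rfloor-1$, so that $N\ge d/5$. We use coordinates $z\in\mathbb C\cong\mathbb R^2$ and $y=(y^1,\dots,y^N)\in(\mathbb R^2)^N$. If $d$ is odd, the remaining coordinate is an independent Ornstein–Uhlenbeck process that $U$ ignores.

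For an integer $R\ge1$ and a universal constant $\gamma\in(0,\frac13]$ fixed below, take

$$
\varpi\propto\exp\Big(-\frac{|z|^2}{2R^2}-\frac12\sum_{l=1}^Ny^l\cdot\mathsf Ky^l\Big),\qquad
\mathsf K=\gamma\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$

Let $\omega(z)$ be $(z/|z|)^R$ multiplied by a smooth radial cutoff with values in $[0,1]$. The cutoff vanishes near $0$ and equals one for $|z|\ge1$. Define $a_1,a_2\in[\frac14,\frac34]$ by

$$
\mathsf a(z)\equiv a_1(z)+\mathrm ia_2(z)=\tfrac{1+\mathrm i}2+\tfrac14\omega(z),
$$

and put $\mathsf D(z)=\operatorname{diag}(a_1(z),a_2(z))$.

In Lemma 4.1, take the factor $1$ for the coordinates of $z$. For the $j$th coordinate of each pair $y^l$, take $1+\sqrt{1-a_j(z)^2}\,\cos2\pi\xi$, whose harmonic mean is $a_j(z)$. The limit $\bar X=(Z,Y)$ then solves

$$
dZ=-R^{-2}Z\,dt+\sqrt2\,dW,\qquad
dY^l=-\mathsf D(Z)\mathsf KY^l\,dt+\sqrt{2\mathsf D(Z)}\,dW^l,
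$$

with independent Brownian motions, and $Y_0$ is independent of the path of $Z$.

We measure the rotation of $Z$ by

$$
u(z)=\frac{\mathrm iz}{\sqrt{R+|z|^2}},\qquad F=\int_0^1u(Z_s)\cdot dW_s.
$$

Here $|u|\le1$, $\operatorname{Lip}(u)\le R^{-1/2}$ and $\mathbb EF^2\le1$. Since $u$ is divergence-free and orthogonal to $z$, we have $\sqrt2F=\int_0^1u(Z)\circ dZ$. So $F$ is odd under time reversal. For vectors in the plane, write $v\wedge w=v_1w_2-v_2w_1$.

**Lemma 5.3** (Area swept by a chord). *Let $\theta^z=u(\frac12(Z_0+Z_1))\cdot(Z_1-Z_0)$. For a suitable universal $\gamma$,*

$$
\lim_{R\to\infty}\mathbb E[F\theta^z]=\sqrt2,\qquad
\liminf_{R\to\infty}\mathbb E\big[F\,(Y_0^l\wedge Y_1^l)\big]\ge4\gamma^2.
$$

*Proof.* Given $Z$, we have $\mathbb E[Y_1^l(Y_0^l)^\top\mid Z]=\Phi_1\mathsf K^{-1}$, where $\dot\Phi_s=-\mathsf D(Z_s)\mathsf K\Phi_s$ and $\Phi_0=I$. The iterated-integral series for $\Phi_1$ gives

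$$
\Phi_1\mathsf K^{-1}=\mathsf K^{-1}-\int_0^1\mathsf D(Z_s)\,ds+\iint_{0<r<s<1}\mathsf D(Z_s)\mathsf K\mathsf D(Z_r)\,dr\,ds+\mathsf E,
$$

with $\|\mathsf E\|_{\rm op}\le\sum_{j\ge3}(3\gamma)^{j-1}/j!\le2\gamma^2$. The first two terms are symmetric. Subtracting the $(1,2)$ entry from the $(2,1)$ entry yields

$$
\big|\mathbb E[Y_0^l\wedge Y_1^l\mid Z]-\gamma A\big|\le4\gamma^2,\qquad
A=\iint_{0<r<s<1}\operatorname{Im}\big(\overline{\mathsf a(Z_r)}\,\mathsf a(Z_s)\big)\,dr\,ds.\tag{5.1}
$$

Rotating $Z$ by the angle $\pi/R$ preserves its law and the value of $F$, and it changes the sign of $\omega$. So the terms of $A$ that are linear in $\omega$ do not contribute to $\mathbb E[FA]$. The constant term is zero. Therefore

$$
\mathbb E[FA]=\frac1{16}\iint_{0<r<s<1}\mathbb E\Big[F\operatorname{Im}\big(\overline{\omega(Z_r)}\,\omega(Z_s)\big)\Big]dr\,ds.
$$

Realize $Z_0=R\zeta$, with $\zeta$ a standard planar Gaussian vector. Almost surely, $Z_s=R\zeta+\sqrt2W_s+O(1/R)$ uniformly on $[0,1]$. The process $B=(\mathrm i\zeta/|\zeta|)\cdot W$ is a Brownian motion independent of $\zeta$.

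As $R\to\infty$, we have $u(Z_s)\to\mathrm i\zeta/|\zeta|$. So $F\to B_1$ and $\theta^z\to\sqrt2B_1$ in $L^2$, which proves the first claim. Also, almost surely,

$$
\overline{\omega(Z_r)}\,\omega(Z_s)\to\exp\big(\mathrm i\sqrt2\,(B_s-B_r)/|\zeta|\big).
$$

Gaussian integration by parts now gives

$$
\mathbb E[FA]\to c_1\equiv\frac1{16}\iint_{0<r<s<1}\mathbb E\Big[\frac{\sqrt2(s-r)}{|\zeta|}\,e^{-(s-r)/|\zeta|^2}\Big]dr\,ds\in(0,1).
$$

This constant does not depend on $\gamma$. Choose $\gamma=c_1/8$. By (5.1) and $\mathbb E|F|\le1$, the lower limit is at least $\gamma c_1-4\gamma^2=4\gamma^2$. ∎

**Theorem 5.2** (Lower bound for smooth observables). *There is a universal $c>0$ with the following property. For all $d\ge4$ and $h>0$, there is an admissible system on $\mathbb R^d$ with $|U|\le1$, $\operatorname{Lip}(U)\le h$ and*

$$
\operatorname{Var}S_n\ge2n\big(1+c\min\{hd,\sqrt d\}\big)^2\qquad\text{for all }n\ge1.
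$$

*Hence $\sqrt{\kappa(d,h)}\ge1+c\min\{hd,\sqrt d\}$.*

*Proof.* *The observable.* Let $\mathsf J$ rotate each pair $y^l$ by $\pi/2$. For a constant $L\ge1$, put

$$
\tau(y)=\frac{y}{\sqrt{1+|y|^2/(L^2N)}}.
$$

This map is $1$-Lipschitz, with $|\tau|\le L\sqrt N$ and $|\tau(y)-y|\le|y|^3/(2L^2N)$. Define

$$
U(z,y)=\big(\beta_0\,u(z),\ \beta\,\mathsf J\tau(y)\big),\qquad
\beta=\min\Big\{h,\frac{\gamma^2}{L^2\sqrt N}\Big\},\qquad
\beta_0=\sqrt{1-\beta^2L^2N}.
$$

Then $|U|\le1$, and $\operatorname{Lip}(U)\le h$ once $R\ge h^{-2}$. For the process $\bar X$, the first summand of (1.2) is

$$
\bar\theta_0=\beta_0\theta^z+\beta\theta^y,\qquad
\theta^y=\mathsf J\tau\big(\tfrac12(Y_0+Y_1)\big)\cdot(Y_1-Y_0).
$$

*Correlation with $F$.* For any point $m$ on the chord from $Y_0$ to $Y_1$, we have $\mathsf Jm\cdot(Y_1-Y_0)=\sum_lY_0^l\wedge Y_1^l$. Hence

$$
\Big|\theta^y-\sum_lY_0^l\wedge Y_1^l\Big|\le\frac{|Y_0|^4+|Y_1|^4}{L^2N}.
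$$

Each $Y_s^l$ has law $N(0,\mathsf K^{-1})$. So the right side has $L^2$ norm at most $C_\gamma N/L^2$, where $C_\gamma$ depends only on $\gamma$. Fix $L$ with $C_\gamma/L^2\le\gamma^2$. Lemma 5.3 then gives

$$
\liminf_{R\to\infty}\frac{\mathbb E[F\bar\theta_0]}{\sqrt2}\ge\beta_0+\frac{3}{\sqrt2}\gamma^2\beta N
>1-\beta^2L^2N+2\gamma^2\beta N\ge1+\gamma^2\beta N.\tag{5.2}
$$

The last step uses $\beta L^2\le\gamma^2$. Fix $R\ge h^{-2}$ such that $\mathbb E[F\bar\theta_0]>\sqrt2(1+\gamma^2\beta N)$.

*From one step to many.* Let $F_i$ be the shift of $F$ to the interval $[i,i+1]$. As an Itô integral, it has conditional mean zero given $(\bar X_s)_{s\le i}$. It is odd under time reversal and $\bar X$ is reversible, so it also has conditional mean zero given $(\bar X_s)_{s\ge i+1}$. Thus $F_i$ is orthogonal to $F_j$ and to $\bar\theta_j$ for $j\ne i$. Applying Cauchy–Schwarz to $\sum_{i<n}F_i$ and $\sum_{i<n}\bar\theta_i$ gives, for all $n$,

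$$
\frac1n\,\mathbb E\Big(\sum_{i<n}\bar\theta_i\Big)^2\ge\big(\mathbb E[F\bar\theta_0]\big)^2>2(1+\gamma^2\beta N)^2.
$$

*Return to additive noise.* The field $U$ is continuous and does not depend on $\varepsilon$. By Lemmas 4.1 and 2.2(3), the system $(X^\varepsilon,U)$ has $\sigma^2>2(1+\gamma^2\beta N)^2$ for small $\varepsilon$. Finally,

$$
\gamma^2\beta N\ge\frac{\gamma^4}{5L^2}\min\{hd,\sqrt d\},
$$

and parts 1 and 2 of Lemma 2.2 complete the proof. ∎

**Remark 5.1** (Other quadrature rules). Replace the mid-point value of $U$ by any average of $U$ along the chord that is symmetric in the two end points. This includes the trapezoidal rule, Simpson's rule and exact integration along the interpolating polygon. Theorem 5.2 still holds, with the same proof. Indeed, Lemma 2.2 uses only that $\theta_0$ is odd and that $|\theta_0|\le|\delta_0|$, and the estimates for $\theta^z$ and $\theta^y$ hold at every point of the chord.

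## 6. Application: Testing detailed balance from sampled data

For $0<\alpha<1$, consider the test that rejects detailed balance when $|J_t|/t\ge\sqrt{4q\log(2/\alpha)/t}$. By (1.1), it has level $\alpha$ for a continuously observed stationary path. Now apply it with $S_n$ in place of $J_t$. Let $\alpha^*(d,h)$ be the supremum of its rejection probability over all $n$ and all stationary admissible systems with parameters $d$ and $h$.

**Corollary 6.1** (Required time resolution). *Let $d\ge4$, and let $\mathcal N$ be a standard normal variable. Then*

$$
\mathbb P\bigg(|\mathcal N|\ge\frac{\sqrt{2\log(2/\alpha)}}{1+c\min\{hd,\sqrt d\}}\bigg)\le\alpha^*(d,h)\le2\Big(\frac\alpha2\Big)^{(1+16hd)^{-2}}.
$$

*In particular, $\limsup\alpha^*\le\alpha$ if $\Delta\ell^2d^2/q\to0$. If $d\to\infty$ and $\Delta\ell^2d^2/q\to\infty$, then $\alpha^*\to1$.*

*Proof.* In normalized units, the test rejects when $|S_n|\ge\sqrt{4n\log(2/\alpha)}$. The upper bound follows from Theorem 3.2, applied to $U$ and $-U$. For the lower bound, take the system of Theorem 5.2 and let $n\to\infty$ in Lemma 2.2(2). ∎

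## 7. Conclusion

### 7.1 Summary

The equilibrium bound of [1] extends to mid-point sums of stationary paths without loss only in dimension one. In dimension $d\ge3$, the worst-case loss in the variance proxy lies between $d-1$ and $d$. For Lipschitz observables and $d\ge4$, the loss is determined up to universal constants by $d$ and $hd$. A sufficient time resolution, uniformly over potentials, is $\Delta\ll q/(\ell d)^2$, and this order cannot be improved.

### 7.2 Open questions

We have not determined $\kappa(d)$ exactly for $d\ge2$. It is natural to ask whether $\kappa(d)=d-1$ for large $d$. Theorem 5.2 does not cover $d=2,3$, and its constant is far from that of Theorem 3.2. Our lower bounds concern quadrature rules along single chords, and they leave open whether an estimator using several consecutive steps needs fewer samples. Finally, the sampled form of the non-equilibrium inequalities of [1] remains to be found. By our examples, it must carry the factor $\kappa(d,h)$ already at zero dissipation.
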